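# Graph-Preserving Measure Transforms: Exact Characterization and Limits of Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measure-transformed (MT) covariance reweights $p$-dimensional data by a fixed function $u$. Peng and Shen use a Gaussian $u$ for robust latent variable graphical models because it keeps the zeros of the precision matrix, and they pay a bias of order $\epsilon p$ under $\epsilon$-contamination. We determine how much can be gained by changing the weight. First, a bounded measurable weight keeps a partial correlation at zero, over an arbitrarily small open set of Gaussian models in which it vanishes, only if the weight is log-quadratic in one of the two variables. This is a converse to the Pearson–Aitken selection formula. Consequently, a weight preserves the non-edges of a graph exactly when, up to a Gaussian factor, it depends only on a clique. Among weights that preserve all graphs, the Gaussian one has optimal sensitivity at the isotropic model up to a factor $1+O(1/p)$. Second, for even weights and centered near-isotropic models, we allow spurious precision entries of size $\delta$ and show that the optimal off-diagonal bias per unit of contamination is of exact order $\min\{p,\log(p/\delta)\}$. Thus the factor $p$ is the price of exact preservation, and polynomially small violations reduce it to $\log p$ but no further.

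## I. Introduction

The graph of a Gaussian vector can be read from the zeros of its inverse covariance $\Omega$. This property is fragile. Suppose that each observation $x\in\mathbb R^p$ receives a weight $u(x)$, either to suppress outliers or because it entered the sample with probability $u(x)$. The inverse covariance of the reweighted law need not be sparse, even when all conditional independences survive. The Gaussian weight $u(x)=\exp(-\|x\|_2^2/(2s^2))$ is an exception, since it acts by
$$\Omega\longmapsto\Omega+s^{-2}I .$$

Peng and Shen [1] build on this exception. They insert the reweighted covariance into a convex program and recover the signed graph, rank, and inertia of a sparse-minus-low-rank precision matrix. Under Huber contamination at level $\epsilon$, their bias is of order $\epsilon p$ near the isotropic model, whereas the minimax order is $\epsilon$. They show that this is sharp for their weight, and leave open whether an MT-type method can be minimax robust. We ask two questions. Which other weights preserve the graph? And how much robustness is gained by using them, or by tolerating small spurious edges?

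### A. What Is Known

*Measure transforms and selection.* The MT covariance is due to Todros and Hero [2]. Graph preservation by the Gaussian weight is [1, Prop. 2], which follows the earlier MT graphical lasso cited there. A much older sufficient condition is the selection formula of Pearson, Aitken, and Lawley [3]–[5]: a weight that depends only on some coordinates changes only the corresponding block of the inverse covariance.

*Inverse covariances of non-Gaussian laws.* A whole partial covariance matrix equals the expected conditional covariance exactly when the regressions are linear [6]. Loh and Wainwright [7] found graph-structured inverse covariances in discrete models, including binary trees. Coordinatewise transformations of a Gaussian vector approximately preserve zeros [8]. The linear maps that preserve a Gaussian graphical model are classified in [9], where the classification yields limits on robustness.

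*Robustness.* Bias of order $\epsilon$ is attainable in spectral norm by depth-based estimators [10], and entrywise by rank-based ones [11]. The deterioration of weighted scatter matrices with the dimension goes back to Maronna [12].

### B. What Is Missing

*(G1) A converse.* The conditions above are sufficient for a zero to be preserved. The positivity argument of [6] says nothing about a single off-diagonal entry, in which two nonlinear regressions could cancel.

*(G2) A lower bound over weights.* The sharpness result [1, Prop. 8] concerns the Gaussian weight and the spectral norm. Edges are governed by entrywise errors, for which the classical dimension argument does not give a factor $p$.

*(G3) Approximate preservation.* Spurious entries below the sampling error are harmless, so a useful lower bound must allow them. We know of no such bound.

### C. Approach

*Localization (G1).* A connected graph supports Gaussian laws that concentrate on almost any line. On a line, the heat equation satisfied by Gaussian tilts rules out cancellation. This computation is of the kind used in stochastic localization [13]. A differentiability theorem of Stepanov then glues the lines together, so the weight needs no smoothness or positivity.

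*A stable moment argument (G2, G3).* Finitely many derivatives of the preservation identities, on graphs with two edges, force all but one coordinate to be nearly Gaussian. Analytic continuation carries this information out to the radius at which a robust weight must decay. The use of complex analysis follows the tradition of stability theorems for characterizations of the normal law [14].

### D. Contributions

1. *Exact characterization* (Section III). We determine all weights that preserve one zero (Theorem 1), the non-edges of a graph (Corollary 1), or all graphs (Corollary 2).
2. *Optimality of the Gaussian weight* (Section IV-A). Every weight that preserves all graphs has off-diagonal sensitivity at least $(p-3)/2$, and a Gaussian weight achieves $p/2$ (Proposition 2).
3. *The sharp trade-off* (Section IV-B). With spurious entries of size $\delta$, the optimal sensitivity is of order $\min\{p,\log(p/\delta)\}$ (Theorem 2). Corollary 3 gives the resulting gain on the parameter class of [1].

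### E. Scope

The results concern one fixed weight, and do not cover weights computed from the data. Theorem 1 allows arbitrary weights but lets the mean vary in a small open set. Theorem 2 fixes the mean at zero, as [1] does, but assumes an even weight. The lower bounds apply to the population bias, which is the quantity entering the recovery conditions of [1]. The last assertion of Corollary 1 is proved for chordal and 3-connected graphs only; we have not proved it for cycles.

### F. Organization

Section II sets up the model, Section III gives the characterization, Section IV treats robustness, and Section V concludes. The proofs are in the appendices.

## II. Model and Definitions

### A. Notation

For a matrix $M$, $\|M\|_2$ is the spectral norm and $\|M\|_{\infty\to\infty}$ the largest absolute row sum. We put $\|M\|_\infty=\max_{i,j}|M_{ij}|$ and $\|M\|_{\rm off}=\max_{i\ne j}|M_{ij}|$. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a graph $G$, $\mathcal P_G$ is the cone of positive definite matrices that vanish at its nonadjacent pairs. The partial covariance is
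$$\operatorname{pcov}(f,g\mid z)=\operatorname{Cov}(f,g)-\operatorname{Cov}(f,z)\operatorname{Cov}(z)^{-1}\operatorname{Cov}(z,g).$$
The $(i,j)$ entry of an inverse covariance vanishes if and only if the partial covariance of $x_i,x_j$ given the remaining coordinates vanishes.

### B. Weights and the Selection Formula

A *weight* is a bounded Borel function $u:\mathbb R^p\to[0,\infty)$ that is not almost everywhere (a.e.) zero. The MT covariance $\Sigma_u(P)$ is the covariance of the law $uP/\mathbb E_Pu$. Let $\Phi_{\Omega,h}$ be the Gaussian law with density proportional to $\exp(h^\top x-\frac12x^\top\Omega x)$, and put
$$\Omega_u=\Omega_u(\Omega,h)=\Sigma_u(\Phi_{\Omega,h})^{-1}.$$
This matrix is real analytic in $(\Omega,h)$.

**Definition 1.** A weight *preserves the pair* $\{i,j\}$ if $(\Omega_u)_{ij}=0$ for all $h$ and all $\Omega\succ0$ with $\Omega_{ij}=0$.

**Definition 2.** A weight is *log-quadratic in $x_k$* if $u=e^qw$ a.e., where $q$ is a polynomial on $\mathbb R^p$ of degree at most two and $w$ does not depend on $x_k$. The set of indices for which this fails is denoted by $N=N(u)$.

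The following is a form of the classical formula [3]–[5].

**Proposition 1 (Selection formula).** *Every weight can be written a.e. as*
$$u(x)=\exp\big(b^\top x-\tfrac12x^\top Dx\big)\,w(x_N),\tag{1}$$
*with $D$ symmetric and zero on $N\times N$. For all $(\Omega,h)$, the matrix $\Omega_u-\Omega-D$ vanishes outside $N\times N$.*

## III. Exact Characterization of Graph-Preserving Weights

### A. Main Result

**Theorem 1 (Converse to the selection formula).** *Let $p\ge3$. Let $G$ be a connected graph on $[p]$, and let $i,j$ be nonadjacent vertices whose removal leaves it connected. For every weight $u$, the following are equivalent:*

*(a) $(\Omega_u)_{ij}=0$ on a nonempty relatively open subset of $\mathcal P_G\times\mathbb R^p$;*

*(b) $u$ is log-quadratic in $x_i$ or in $x_j$, and $D_{ij}=0$ in (1);*

*(c) $(\Omega_u)_{ij}=\Omega_{ij}$ for all $\Omega\succ0$ and all $h$.*

One may take for $G$ the complete graph minus the edge $ij$, or merely a path from $i$ to $j$ through all vertices. In either case the selection formula accounts for every preserved zero.

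*Proof outline.* Let $z$ collect the other coordinates. Concentrating $z$ at a point shows that $x_i$ and $x_j$ are conditionally independent given $z$. If $u$ is log-quadratic in neither variable, some model makes both regressions on $z$ nonlinear. Lemma 3 in Appendix A shows that two nonlinear regressions cannot remain partially uncorrelated under all the available tilts of $z$.

### B. Consequences for Graphs

**Corollary 1 (Selection must act on a clique).** *Let $G$ be any graph on $p\ge3$ vertices. A weight preserves every nonadjacent pair of $G$ if and only if $N(u)$ is a clique, possibly empty, and $D$ vanishes at the nonadjacent pairs.*

*If $G$ is 3-connected, or connected and chordal, this already follows when $\Omega_u\in\mathcal P_G$ on a nonempty relatively open subset of $\mathcal P_G\times\mathbb R^p$.*

Taking the graph without edges gives the weights that can be used when the graph is unknown.

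**Corollary 2.** *For $p\ge3$, a weight preserves all pairs if and only if, for some index $k$,*
$$u(x)=w(x_k)\prod_{i\ne k}\exp\big(b_ix_i-\tfrac12D_ix_i^2\big)\quad\text{a.e.}\tag{2}$$

**Remark 1 (Role of the hypotheses).** For $p=2$, every product weight preserves the only pair. Absolute continuity also matters. If the middle variable of a three-vertex path takes only two values, every regression on it is affine, as in the binary trees of [7].

## IV. Limits of Robustness

From now on $h=0$. Write $\Phi_\Omega=\Phi_{\Omega,0}$, $U(\Omega)=\mathbb E_{\Phi_\Omega}u$, and $\Sigma_u(\Omega)=\Sigma_u(\Phi_\Omega)$, and let $m$ be the transformed mean. The derivative of $\Sigma_u((1-\epsilon)\Phi_\Omega+\epsilon\delta_x)$ at $\epsilon=0$ is the influence function
$$\mathrm{IF}(x)=\frac{u(x)}{U(\Omega)}\big[(x-m)(x-m)^\top-\Sigma_u(\Omega)\big].$$
The *off-diagonal sensitivity* is $\gamma(u,\Omega)=\sup_x\|\mathrm{IF}(x)\|_{\rm off}$. Any entrywise or spectral bias bound of the form $K\epsilon/(1-\epsilon)$, such as [1, Thm. 6], must have $K\ge\gamma(u,\Omega)$.

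### A. Exact Preservation

**Proposition 2 (The Gaussian weight is optimal).** *Let $p\ge4$. Every weight that preserves all pairs satisfies $\gamma(u,I)\ge(p-3)/2$. The Gaussian weight with $s^2=p/2$ satisfies $\gamma(u,I)\le p/2$.*

### B. Approximate Preservation

Let $\mathcal N=\{\Omega=\Omega^\top:\|\Omega-I\|_{\infty\to\infty}\le1/200\}$ be the near-isotropic neighborhood used in [1]. Let $\mathcal N_2$ consist of its members with at most two edges. Define
$$\Gamma(u)=\sup_{\Omega\in\mathcal N}\gamma(u,\Omega),\qquad
\operatorname{leak}(u)=\sup\big\{|(\Omega_u)_{ij}|:\ \Omega\in\mathcal N_2,\ i\ne j,\ \Omega_{ij}=0\big\}.$$

**Theorem 2 (Leakage versus robustness).** *There are absolute constants $c,C,p_0$ such that the following holds for $p\ge p_0$ and $0\le\delta\le1$. Put $\Lambda=\min\{p,\log(p/\delta)\}$.*

*(a) Every even weight with $\operatorname{leak}(u)\le\delta$ has $\Gamma(u)\ge c\Lambda$.*

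*(b) There is an even weight such that, for all $\Omega\in\mathcal N$, all $\epsilon\in(0,1)$, and all laws $\Psi$,*
$$\|\Omega_u-\Omega\|_{\rm off}\le\delta,\qquad
\big\|\Sigma_u((1-\epsilon)\Phi_\Omega+\epsilon\Psi)-\Sigma_u(\Omega)\big\|_\infty\le\frac{C\Lambda\epsilon}{1-\epsilon}.$$
*It is either a Gaussian weight or the box weight $\mathbf 1\{\max_ix_i^2\le C\log(p/\delta)\}$.*

The lower bound assumes only that zeros are nearly preserved on graphs with two edges. The upper bound nearly preserves every off-diagonal entry of every $\Omega\in\mathcal N$, including the dense matrices $S-L$ of the latent model. The order $\Lambda$ is therefore the same for every notion of preservation between these two.

*Proof outline.* Part (b) is a direct estimate. For (a), small leakage makes the coordinates nearly independent under the transformed law, and makes all fourth cumulants but one nearly vanish. The Laplace transform of the weight is then close to that of a Gaussian weight with curvatures $D_i$. If these are large, the weight discards most nominal observations. If two of them are small, the weight cannot decay in those coordinates before radius of order $\sqrt\Lambda$.

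### C. Comparison with the Latent Variable Guarantee

In the class $\mathcal F$ of [1, Def. 2], $S-L\in\mathcal N$ and each row of $S$ has at most $d$ nonzero off-diagonal entries, all of modulus at least $\beta$. The projector onto the range of $L$ has diagonal entries at most $\mu r/p$, where $\mu r\ge1$. On this class, [1, Cor. 3] requires $\beta\gtrsim\epsilon p$ even with infinitely many samples.

**Corollary 3.** *Assume $32(d+1)\sqrt{\mu r/p}\le1$, as in [1], and let $0<\epsilon\le1/2$. If*
$$\beta>C\mu r\,\epsilon\log(p/\epsilon),$$
*then the contaminated MT covariance for the box weight with $\delta=\epsilon$ determines the signed graph of $S$ throughout $\mathcal F$.*

**Remark 2 (No gain in spectral norm).** The classical dimension effect [12] applies to every weight. Take $\Omega=I$ and $p\ge4$, and put $y=x-m$. Let $\lambda_2$ be the second largest eigenvalue of $\Sigma_u(I)$, and let $\Pi$ project off its top eigenvector. Then
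$$\|yy^\top-\Sigma_u(I)\|_2\ge\max\{\lambda_2,\|\Pi y\|_2^2-\lambda_2\}\ge\tfrac12\|\Pi y\|_2^2 .$$
Since $\mathbb E_{\Phi_I}\|\Pi y\|_2^{-2}\le1/(p-3)$, it follows that $\sup_x\|\mathrm{IF}(x)\|_2\ge(p-3)/2$. Hence no fixed weight has minimax bias in spectral norm.

## V. Conclusion

Up to one free coordinate, Gaussian weights are the only ones that preserve all graphs, and among them the isotropic choice of [1], suitably scaled, is asymptotically optimal. For even weights with leakage $\delta$, the factor $p$ in the off-diagonal bias becomes $\min\{p,\log(p/\delta)\}$, and this order is sharp. It remains open whether the last assertion of Corollary 1 holds for every connected graph. Another open question is which weights preserve the latent model when the low-rank component is allowed to change.

## Appendix A. Tools

*Proof of Proposition 1.* Suppose that $u=e^qw(x_B)$ and that $u$ is log-quadratic in $x_k$ for some $k\in B$. Equate the two representations and fix typical values of the coordinates outside $B$. This shows that $w$ is log-quadratic in $x_k$, so $k$ can be removed from $B$. Starting from $B=[p]$ gives (1), after the $N\times N$ block of $D$ is absorbed into $w$.

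For $k\notin N$, the transformed law of $x_k$ given the other coordinates is normal. Its variance is $1/(\Omega+D)_{kk}$, and its mean is affine with coefficients $-(\Omega+D)_{kl}/(\Omega+D)_{kk}$. The $k$th row of an inverse covariance is determined by the residual variance and the coefficients of the linear regression. That row of $\Omega_u$ therefore equals the $k$th row of $\Omega+D$. ∎

**Lemma 1 (Localization).** *Let $\phi$ be bounded and Borel on $\mathbb R^a\times\mathbb R^b$. For a.e. $y\in\mathbb R^b$, simultaneously for all integrable $g$,*
$$\iint\phi(x,y+\eta/\sqrt t)\,g(x,\eta)\,dx\,d\eta\longrightarrow\iint\phi(x,y)\,g(x,\eta)\,dx\,d\eta\qquad(t\to\infty).$$

*Proof.* Let $y$ be a Lebesgue point of $\int\phi(x,\cdot)g_1(x)\,dx$ for every $g_1$ in a countable dense subset of $L^1(\mathbb R^a)$. The claim holds for $g=g_1(x)g_2(\eta)$ with $g_2$ bounded and compactly supported. Such products span a dense subspace of $L^1$, and $\phi$ is bounded. ∎

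**Lemma 2 (Gluing lines).** *Let $\mathcal S\subset\mathbb R^n$ be a Borel set of positive measure, and let $f_1,f_2$ be Borel functions on it. Suppose that for a.e. direction, on a.e. line in that direction, one of $f_1,f_2$ is a.e. affine on the part of the line in $\mathcal S$. Then one of them is a.e. affine on $\mathcal S$.*

*Proof.* We use Stepanov's theorem [15, Thm. 3.1.4]. It states that a measurable function is approximately differentiable at a.e. point where its $n$ approximate partial derivatives exist, and that these form its approximate gradient. By a linear change of variables, it applies in any basis.

Extend $f_k$ by zero. Where $f_k$ is approximately differentiable, let $\ell_{k,z}$ be its tangent affine function at $z$. For $z\in\mathcal S$ and a unit vector $v$, call $(z,v)$ *$k$-good* if $0$ is a density point of $\{s:z+sv\in\mathcal S\}$ and
$$f_k(z+sv)=f_k(z)+s\,c_k(z,v)$$
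for a.e. $s$ in that set, for some number $c_k(z,v)$. This number is then the approximate derivative along $v$. By Fubini's theorem the good pairs form a measurable set, and a.e. pair is 1-good or 2-good.

Apply Stepanov's theorem to each basis $(v_1,\dots,v_n)$ and integrate over bases. For a.e. $z$ whose $k$-good directions have positive measure, $\ell_{k,z}$ exists and has slope $c_k(z,v)$ along a.e. such direction. In polar coordinates about $z$, this says that for a.e. $(z,z')\in\mathcal S^2$ there is a $k$ with $f_k(z')=\ell_{k,z}(z')$.

At every density point $z'$ belonging to the set $\{f_k=\ell_{k,z}\}$, the tangent $\ell_{k,z'}$ exists and equals $\ell_{k,z}$. Hence
$$\text{for a.e. }(z,z')\in\mathcal S^2:\qquad \ell_{1,z}=\ell_{1,z'}\quad\text{or}\quad\ell_{2,z}=\ell_{2,z'},\tag{3}$$
where an equality includes the existence of both sides.

Fix a typical $z_0$ and put $A_k=\{z\in\mathcal S:\ell_{k,z}=\ell_{k,z_0}\}$. These two sets cover $\mathcal S$ up to a null set. Every pair in $(A_1\setminus A_2)\times(A_2\setminus A_1)$ violates (3), so one of the two differences is null. Thus some $A_k$ has full measure in $\mathcal S$, and $f_k=\ell_{k,z_0}$ on it. ∎

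**Lemma 3 (Nonlinear regressions cannot cancel).** *Let $H$ be a connected graph on $[n]$, and let $\rho$ be a weight on $\mathbb R^n$. Let $f_1,f_2$ be Borel, with $\rho f_1$, $\rho f_2$, and $\rho f_1f_2$ bounded. Suppose that $\operatorname{pcov}(f_1,f_2\mid z)=0$ under every density proportional to*
$$\rho(z)\exp(h^\top z-\tfrac12z^\top Mz),\qquad M\in\mathcal P_H,\ h\in\mathbb R^n .$$
*Then $f_1$ or $f_2$ is a.e. affine on $\{\rho>0\}$.*

*Proof.* *One dimension.* Write $s$ for $z$. Fix one of the tilted laws $\pi$, and put $A_k=\operatorname{pcov}_\pi(f_k,s^2\mid s)$. Subtracting affine functions changes no partial covariance, so we may assume that each $f_k$ is $\pi$-orthogonal to $1$ and $s$.

For small $(a,b)$ let $d\pi_{a,b}=e^{as+bs^2}d\pi$. With $e(s)=(1,s)^\top$, put $\phi_k=\int f_ke\,d\pi_{a,b}$ and $B=\int ee^\top d\pi_{a,b}$. The hypothesis reads
$$\int f_1f_2\,d\pi_{a,b}=\phi_1^\top B^{-1}\phi_2 .$$
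Apply $\partial_a^2-\partial_b$ at the origin. The left side is annihilated. At the origin, $\phi_k=0$ and $\partial_a\phi_k=(0,A_k)^\top$, so the right side gives $2A_1A_2/\operatorname{Var}_\pi(s)$.

Thus $A_1A_2=0$ for every tilt. Both factors are real analytic in $(M,h)$, so one of them, say $A_1$, vanishes identically.

Fix $M=1$. The slope $\operatorname{Cov}(f_1,s)/\operatorname{Var}(s)$ has $h$-derivative $A_1/\operatorname{Var}(s)=0$, so it equals a constant $\beta$. Then $\mathbb E(f_1-\beta s)$ has zero $h$-derivative and equals a constant $\alpha$. The Laplace transform of $(f_1-\alpha-\beta s)\rho e^{-s^2/2}$ therefore vanishes, which proves the claim.

*Higher dimensions.* Fix $v$ with no zero coordinate, and put
$$q_v(z)=\sum_{kl\in E(H)}(z_k/v_k-z_l/v_l)^2 .$$
Since $H$ is connected, this form has kernel $\mathbb Rv$. Write $z=sv+y$ with $y_1=0$, so that $s=z_1/v_1$. For $\kappa,t>0$ and any $y^0$ in that hyperplane, the tilt
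$$\exp\big(hs-\tfrac\kappa2s^2-\tfrac t2q_v(z-y^0)\big)$$
is allowed by the hypothesis. In the variables $s$ and $\eta=\sqrt t(y-y^0)$, it equals $\exp(hs-\kappa s^2/2-q_v(\eta)/2)$.

Apply Lemma 1 to $\rho$, $\rho f_1$, $\rho f_2$, and $\rho f_1f_2$. Consider a typical $y^0$ for which $\rho$ is not a.e. zero on the line $y^0+\mathbb Rv$. All moments entering the partial covariance converge to those of the tilted restriction to this line, with $\eta$ an independent nondegenerate Gaussian.

Partial covariance is invariant under invertible affine changes of the regressors. Hence the one-dimensional hypothesis holds on the line, and $f_1$ or $f_2$ is affine there. Lemma 2 completes the proof. ∎

## Appendix B. Proofs of the Characterization

*Proof of Theorem 1.* Proposition 1 gives (b)⇒(c), and (c)⇒(a) is immediate. Assume (a), with $\{i,j\}=\{1,2\}$ and $x=(x_1,x_2,z)$. By analyticity,
$$\operatorname{pcov}(x_1,x_2\mid z)=0\quad\text{under the transformed law, for all }(\Omega,h)\in\mathcal P_G\times\mathbb R^p.\tag{4}$$
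Let $\mathcal S$ be the set of $z$ for which $u(\cdot,\cdot,z)$ is not a.e. zero.

*Step 1: conditional independence.* Use (4) with the exponent
$$h_1x_1+h_2x_2-\tfrac12(x_1^2+x_2^2)-\tfrac t2\|z-z_0\|_2^2,$$
and let $t\to\infty$. By Lemma 1, for a.e. $z_0\in\mathcal S$ and all $h_1,h_2$, the variables $x_1,x_2$ are uncorrelated under the density proportional to $u(x_1,x_2,z_0)e^{h_1x_1+h_2x_2-(x_1^2+x_2^2)/2}$.

The log-Laplace transform thus has zero mixed derivative. Therefore $u=u_1(x_1,z)u_2(x_2,z)$ a.e.

*Step 2: affine regressions force a log-quadratic weight.* Fix $k\in\{1,2\}$ and a neighbor $l=l(k)$ of $k$, which indexes a coordinate of $z$. For $z\in\mathcal S$, let $m_k(h,z)$ be the mean of the density proportional to $u_k(x,z)e^{hx-x^2/2}$. It is real analytic in $h$.

Suppose that $z\mapsto m_k(h+Jz_l,z)$ is a.e. affine on $\mathcal S$ for all real $h,J$. Take $J=0$ and rational $h$, and interpolate at an affine basis of typical points. This gives real analytic functions $\alpha,\beta$ such that, for a.e. $z\in\mathcal S$ and all $h$,
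$$m_k(h,z)=\alpha(h)+\beta(h)^\top z .$$
The analytic function $z\mapsto\alpha(h+Jz_l)+\beta(h+Jz_l)^\top z$ is affine on a set of positive measure, hence everywhere. Its Hessian at zero is
$$J^2\alpha''(h)\,e_le_l^\top+J\big(e_l\beta'(h)^\top+\beta'(h)e_l^\top\big).$$
This vanishes for all $J$ and $h$, so $\alpha''=0$ and $\beta'=0$.

Thus $m_k(h,z)=\sigma^2h+\ell(z)$ with $\sigma$ constant and $\ell$ affine. Since $m_k$ is the derivative of a cumulant generating function, the law at $h=0$ is $\mathcal N(\ell(z),\sigma^2)$. Hence $u$ is log-quadratic in $x_k$.

*Step 3: contradiction.* Suppose that $u$ is log-quadratic in neither variable. By Step 2, there are $h_k,J_k$ such that neither of $f_k(z)=m_k(h_k+J_kz_{l(k)},z)$ is a.e. affine on $\mathcal S$. Put
$$\rho(z)=e^{-(1+J_1^2+J_2^2)\|z\|_2^2}\iint u(x_1,x_2,z)\prod_{k=1}^2e^{(h_k+J_kz_{l(k)})x_k-x_k^2/2}\,dx_1\,dx_2 .$$
The functions $\rho$, $\rho f_k$, and $\rho f_1f_2$ are bounded because $u$ is, and $\{\rho>0\}=\mathcal S$.

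Let $H=G-\{1,2\}$. Each tilt of $\rho$ in Lemma 3 is the $z$-marginal of a transformed law in (4). By Step 1, that law satisfies $\operatorname{pcov}(x_1,x_2\mid z)=\operatorname{pcov}(f_1,f_2\mid z)$. Lemma 3 now gives a contradiction.

So $u$ is log-quadratic in $x_1$ or $x_2$. Proposition 1 then gives $D_{12}=(\Omega_u)_{12}-\Omega_{12}=0$. ∎

*Proof of Corollaries 1 and 2.* For the first assertion of Corollary 1, apply Theorem 1 to the complete graph minus one edge, once for each nonadjacent pair of $G$. Corollary 2 is the case without edges. If $G$ is 3-connected, apply Theorem 1 to $G$ itself.

Let $G$ be connected and chordal, and suppose that $N$ is not a clique. Let $H$ be a minimal connected induced subgraph containing $N$. It is chordal and not complete. By Dirac's theorem [16], it has two nonadjacent vertices $i,j$ whose neighborhoods are cliques. Deleting such vertices preserves connectedness. Hence $i,j\in N$ by minimality, and $H-\{i,j\}$ is connected.

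By analyticity, $\Omega_u\in\mathcal P_G$ on all of $\mathcal P_G\times\mathbb R^p$. Concentrate the coordinates outside $H$ at a typical point, as in Step 1. The resulting section of $u$ satisfies Theorem 1(a) for $H$, so it is log-quadratic in $x_i$ or $x_j$. By (1), so are $w$ and $u$, which contradicts $i,j\in N$.

Thus $N$ is a clique, and the condition on $D$ follows from Proposition 1. ∎

## Appendix C. Proof of the Lower Bound in Theorem 2

Write $\Gamma=\Gamma(u)$, and take $p$ large. The transformed mean is zero because $u$ is even.

*Step 0: a priori bounds.* For every $\Omega'\in\mathcal N$ and every $x$,
$$u(x)\,Y(x)\le\Gamma\,U(\Omega'),\qquad Y(x)=\max_{i\ne j}|x_ix_j-\Sigma_u(\Omega')_{ij}|.\tag{5}$$
Under $\Phi_\Omega$ with $\Omega\in\mathcal N_2$, there are at least $p/3$ disjoint pairs of isolated vertices, and they can be chosen to avoid two prescribed indices. For each such pair and every real $a$,
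$$\Pr(|x_ix_j-a|\le y)\le C\sqrt y,\qquad \Pr(|x_ix_j-a|>y)\ge\Pr(x_ix_j>y)\ge ce^{-Cy}.$$
By independence, $\Pr(Y\le y)\le\min\{(Cy)^{p/6},\exp(-cpe^{-Cy})\}$. Integrating gives $\mathbb EY^{-2}\le C/\log^2p$, even when the maximum is restricted to these pairs. Hence
$$U(\Omega)\le\|u\|_{L^2(\Phi_\Omega)}\le\frac{C\Gamma}{\log p}\,U(\Omega')\qquad(\Omega\in\mathcal N_2,\ \Omega'\in\mathcal N).\tag{6}$$

Taking $\Omega'=\Omega$ gives $\Gamma\ge c\log p$. It therefore suffices to prove $\Gamma\ge c\log(1/\delta)$ under the assumptions
$$\Gamma\le p,\qquad e^{-p}\le\delta\le p^{-A},$$
where $A\ge3$ is an absolute constant fixed at the end of Step 3.

Let $Q$ be the transformed law for some $\Omega\in\mathcal N_2$. By (6) and Cauchy–Schwarz,
$$\mathbb E_Q|F|\le Cp\,\|F\|_{L^2(\Phi_\Omega)}\quad\text{for every }F.\tag{7}$$
So moments of fixed order are $O(p)$, and $\|\Sigma_u(\Omega)\|_2\le Cp$. Also, every slab of width $2p^{-3}$ has $Q$-probability $O(p^{-1/2})$. Consequently
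$$\mathbb E_Qx_i^2,\qquad \mathbb E_Qx_i^2x_j^2,\qquad \min_b\mathbb E_Q(x_i^3-bx_i)^2\quad\text{are all at least }p^{-C}.\tag{8}$$
For the last quantity, remove slabs around the real parts of the three roots. Finally, the chi-square lower tail and (7) show that any $p-2$ of the second moments sum to at least $cp$.

*Step 1: approximate identities.* Put $c_1=1/800$. For distinct $i,j,k$, consider the Gaussian exponents
$$-\tfrac12\sum_lt_lx_l^2+J_1x_ix_k+J_2x_jx_k,\qquad |t_l-1|\le2c_1,\quad |J_1|,|J_2|\le c_1 .$$
Their precision matrices lie in $\mathcal N_2$. In Steps 1–3, $\mathbb E$ denotes expectation under the transformed law.

Call a function of $(t,J)$ *tame* if, for each $n$, its partial derivatives of order at most $n$ are bounded by $p^{C_n}$. Moments are tame, because their derivatives are polynomials in moments. By (8), the reciprocals of $\mathbb Ex_i^2$ and $\mathbb Ex_i^2x_j^2$ are tame as well.

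For tame functions, write $F\approx F'$ if $|F-F'|\le p^C\delta^c$ uniformly. This relation survives multiplication by tame functions. It also survives differentiation, by the inequality
$$\|f'\|_\infty\le C\big(\|f\|_\infty+\sqrt{\|f\|_\infty\|f''\|_\infty}\big)$$
on intervals of length at least $c_1$. We apply these operations a bounded number of times, so all constants remain absolute and independent of $A$.

Let $H$ be $\Omega_u$ with its entries at the off-diagonal zeros of $\Omega$ set to zero. Then $\|H-\Omega_u\|_2\le p\delta$, and so $\|H^{-1}-\Sigma_u(\Omega)\|_2\le Cp^3\delta$.

At $J=0$, $H$ is diagonal. In general it is block diagonal, and its block on $\{i,j,k\}$ has a zero at $(i,j)$. Therefore
$$\mathbb Ex_ix_j\approx0\ \text{ at }J=0,\qquad
\Delta:=\mathbb Ex_ix_j\,\mathbb Ex_k^2-\mathbb Ex_ix_k\,\mathbb Ex_jx_k\approx0.\tag{9}$$
Each Taylor coefficient of $\Delta$ at $J=0$ is a universal polynomial in the moments of $(x_i,x_j,x_k)$ at $J=0$. We use coefficients of order at most six, which involve moments of order at most fourteen.

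*Step 2: approximate independence.* From now on $J=0$. Put $y_l=x_l^2$, $v_l=\mathbb Ey_l$, and $\partial_l=-2\,\partial/\partial t_l$, so that
$$\partial_l\mathbb EF=\mathbb E[Fy_l]-v_l\,\mathbb EF .$$
Moments of odd total degree vanish by evenness. Any other monomial in three variables with an odd exponent has exactly two odd exponents. Differentiating the first relation in (9) therefore shows that all such moments are $\approx0$.

The coefficient of $J_1J_2$ in $\Delta$ now gives
$$\mathbb E[y_iy_jy_k]\,v_k\approx\mathbb E[y_iy_k]\,\mathbb E[y_jy_k].$$
With $\lambda_{ij}=\mathbb E[y_iy_j]/(v_iv_j)$, this reads $\mathbb E[y_iy_jy_k]/(v_iv_jv_k)\approx\lambda_{ik}\lambda_{jk}$. The left side is symmetric in $i,j,k$, so $\lambda_{ij}\approx\lambda_{ik}\approx\lambda_{jk}$. It follows that
$$\partial_k\log\lambda_{ij}=\frac{\mathbb E[y_iy_jy_k]}{\mathbb E[y_iy_j]}+v_k(1-\lambda_{ik}-\lambda_{jk})\approx-v_k(\lambda_{ij}-1).$$
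Thus $a=1-1/\lambda_{ij}$ satisfies $\partial_ka\approx-v_ka$ for every $k\notin\{i,j\}$.

Let $T=[1-c_1,1+c_1]^p$ and $t\in T$. Follow the path $t+(c_1-s)\sum_{k\ne i,j}e_k$ for $0\le s\le c_1$. Along it,
$$\frac{da}{ds}=-\frac a2\sum_{k\ne i,j}v_k+O(p^C\delta^c),\qquad\sum_{k\ne i,j}v_k\ge cp .$$
Hence $|a(t)|\le p^C(e^{-cp}+\delta^c)$. Since $e^{-p}\le\delta$, we obtain $\operatorname{Cov}(y_i,y_j)\approx0$ on $T$.

All mixed cumulants of the $y_l$ are derivatives of these covariances, so those of bounded order are $\approx0$ as well. Two facts follow on $T$:

- The moments of $(x_i,x_j,x_k)$ are $\approx$ those of the product of its marginals.
- A moment of $x_i$ changes by at most $p^C\delta^c$ when the parameters other than $t_i$ vary.

*Step 3: approximate Gaussianity.* Let $\kappa_l=\mathbb Ex_l^4-3v_l^2$. We compute the coefficient of $J_1^3J_2^3$ in $\Delta$ for the product of the three symmetric marginals.

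After this product is tilted by $J$, the variables $x_i,x_j$ are independent given $x_k$. The conditional mean of $x_i$ has the expansion
$$v_iJ_1x_k+\tfrac16\kappa_iJ_1^3x_k^3+\cdots,$$
and similarly for $x_j$. The quantity $\Delta$ is the bilinear form
$$(f,g)\mapsto\mathbb E[fg]\,\mathbb Ex_k^2-\mathbb E[fx_k]\,\mathbb E[gx_k]$$
evaluated at these two means. The form vanishes when either argument is a multiple of $x_k$. Using Step 2 and (9), we obtain
$$\tfrac1{36}\,\kappa_i\kappa_j\big(\mathbb Ex_k^6\,\mathbb Ex_k^2-(\mathbb Ex_k^4)^2\big)\approx0 .$$
The bracket equals $v_k\min_b\mathbb E(x_k^3-bx_k)^2$, which is at least $p^{-C}$ by (8). Thus $\kappa_i\kappa_j\approx0$.

Up to the permitted error, $\kappa_i$ depends only on $t_i$ and $\kappa_j$ only on $t_j$. Therefore
$$\sup_T|\kappa_i|\cdot\sup_T|\kappa_j|\le p^C\delta^c .$$
It follows that $\kappa_i\approx0$ for all indices but at most one, which we label $p$.

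For $i<p$ we have $\partial v_i/\partial t_i=-v_i^2-\kappa_i/2$. With $D_i=1/v_i(\mathbf 1)-1$, this gives $1/v_i(t)\approx t_i+D_i$ on $T$. Since $1/v_i\ge c/p$, for large $A$ we have $t_i+D_i>0$ and $v_i\approx1/(t_i+D_i)$.

Write $U(t)=U(\operatorname{diag}t)$, so that $\partial\log U/\partial t_i=\frac12(1/t_i-v_i)$. Fix $A$ so large that all errors above, even after summation over indices, are at most $\eta=\delta^{c_2}$ for an absolute $c_2>0$. For $t\in T$ with $t_p=1$ and distinct $i,j<p$, we conclude that
$$\log\frac{U(t)}{U(\mathbf 1)}=\frac12\sum_{l<p}\log\frac{t_l(1+D_l)}{t_l+D_l}+O(\eta),\qquad
\mathbb E[y_iy_j]=\frac1{(t_i+D_i)(t_j+D_j)}+O(\eta).\tag{10}$$

*Step 4: large curvatures are costly.* Relabel so that $|D_1|\le|D_2|\le\dots\le|D_{p-1}|$, and put $D_*=|D_2|$.

The $l$th logarithm in (10) has derivative $D_l/(t_l(t_l+D_l))$. This has the sign of $D_l$ and modulus at least $c\min\{|D_l|,1\}$. Let $t'_l=1-c_1\operatorname{sgn}D_l$ for $2<l<p$, and $t'_l=1$ otherwise. Then
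$$U(t')\le Ce^{-cp\min\{D_*,1\}}\,U(\mathbf 1).$$
Together with (6), this gives $D_*\le C(\log p)/p$.

Let $w(s_1,s_2)=\mathbb E_{\Phi_I}[u\mid x_1=s_1,x_2=s_2]/U(\mathbf 1)$. Apply (5) with $\Omega'=\operatorname{diag}t'$, first to the pair $(1,2)$ and then to pairs avoiding $\{1,2\}$. This bounds both $|s_1s_2-\Sigma_u(\Omega')_{12}|\,w$ and $w$ by $C\Gamma U(t')/U(\mathbf 1)$. By (9), $|\Sigma_u(\Omega')_{12}|\le1$. Therefore
$$|s_1s_2|\,w(s_1,s_2)\le\Gamma_0:=C\Gamma e^{-cpD_*}.\tag{11}$$

*Step 5: analytic continuation.* Define
$$F(\zeta)=\frac1{2\pi}\int_{\mathbb R^2}s_1^2s_2^2\,w(s)\,e^{-\zeta\|s\|_2^2/2}\,ds,\qquad
F_0(\zeta)=\prod_{l=1}^2\frac{(1+D_l)^{1/2}}{(\zeta+D_l)^{3/2}} .$$
By (11), $F$ is holomorphic for $\operatorname{Re}\zeta>0$, with $|F(\zeta)|\le\Gamma_0(\operatorname{Re}\zeta)^{-2}$.

For $\zeta\in I_0=[1-c_1,1+c_1]$ and $t=(\zeta,\zeta,1,\dots,1)$, (10) gives
$$F(\zeta)=\frac{U(t)}{\zeta\,U(\mathbf 1)}\,\mathbb E[y_1y_2]=F_0(\zeta)+O(\eta).$$
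In particular $\Gamma_0\ge F(1)\ge1/2$. Put $\tau=1/(100\Gamma_0)\le1/50$.

If $D_*>\tau/4$, then (11) gives $\Gamma\ge ce^{cpD_*}/D_*\ge cp\ge c\log(1/\delta)$, and we are done.

Otherwise, $\Xi=\tau^3(F-F_0)$ is holomorphic and bounded by $C$ on $\{\operatorname{Re}\zeta>\tau/2\}$. It is at most $C\eta$ in modulus on $I_0$. Moreover $\tau^3F_0(\tau)\ge1/2$ and $\tau^3F(\tau)\le1/100$, so $|\Xi(\tau)|\ge1/4$.

Let $\omega$ be the harmonic measure of $I_0$ in this half-plane slit along $I_0$. It is at least an absolute constant on the circle $|\zeta-1|=1/4$. Outside that circle, the maximum principle shows that it dominates a constant multiple of the Green function $\log(|\zeta+1-\tau|/|\zeta-1|)$. Hence $\omega(\tau)\ge c\tau$.

Since $\log|\Xi|$ is subharmonic and bounded above,
$$\tfrac14\le|\Xi(\tau)|\le C\eta^{\,\omega(\tau)}\le C\eta^{\,c\tau}.$$
Therefore $c_2\log(1/\delta)=\log(1/\eta)\le C/\tau\le C\Gamma$. ∎

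## Appendix D. Proofs of the Remaining Robustness Results

*Proof of Proposition 2.* By Corollary 2, $u$ has the form (2), and boundedness gives $D_i\ge0$. Under $\Omega=I$ the transformed law is a product, so $\Sigma_u(I)$ is diagonal.

The density ratio of the coordinate $k$ has essential supremum at least one. For $i\ne k$, the ratio at $m_i+y_i$ is
$$\sqrt{1+D_i}\,\exp\big(-\tfrac12D_iy_i^2+m_iy_i+\tfrac12m_i^2\big).$$

If some $D_i=0$, the sensitivity is infinite. Otherwise let $D_1\le D_2$ be the two smallest values, and put $g=\sqrt{D_1D_2}$. For $i=1,2$ choose $|y_i|=D_i^{-1/2}$ with $m_iy_i\ge0$, and set $y_i=0$ for the other Gaussian coordinates. Since $(1+D_1)(1+D_2)\ge(1+g)^2$, with $n=p-1$ we get
$$\gamma(u,I)\ge\min_{g>0}\frac{(1+g)^{n/2}}{eg}=\frac{n-2}{2e}\Big(1-\frac2n\Big)^{-n/2}\ge\frac{p-3}2 .$$
For the Gaussian weight with $s^2=p/2$, direct maximization gives $\gamma(u,I)=\frac p{2e}(1+2/p)^{p/2}\le p/2$. ∎

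*Proof of Theorem 2(b).* Let $u$ be even, and assume $\mathbb E_\Psi u>0$, since otherwise there is no bias. Let $m_\Psi$ and $M_\Psi$ be the first and second moments of the transformed contamination. Its transformed mass satisfies $\epsilon_u\le\frac{\epsilon}{1-\epsilon}\mathbb E_\Psi u/U(\Omega)$. The bias equals
$$\epsilon_u\big(M_\Psi-\epsilon_um_\Psi m_\Psi^\top-\Sigma_u(\Omega)\big),\qquad 0\preceq M_\Psi-\epsilon_um_\Psi m_\Psi^\top\preceq M_\Psi .$$
Its entries are therefore bounded in modulus by
$$\frac{\epsilon}{(1-\epsilon)\,U(\Omega)}\ \sup_x\,u(x)\big(\max_ix_i^2+\|\Sigma_u(\Omega)\|_\infty\big).\tag{12}$$

For the Gaussian weight with $s^2=p$, the matrix $\Omega_u-\Omega$ is diagonal. Jensen's inequality gives $U(\Omega)\ge e^{-1}$, so (12) is at most $Cp\epsilon/(1-\epsilon)$.

For the box $\{\max_ix_i^2\le R^2\}$, the discarded nominal mass is $\pi\le2pe^{-R^2/4}$. When $\pi\le1/2$, Cauchy–Schwarz gives $\|\Sigma_u(\Omega)-\Omega^{-1}\|_2\le C\sqrt\pi$. With $R^2=C\log(p/\delta)$, both this norm and $\|\Omega_u-\Omega\|_2$ are at most $\delta$, and (12) is at most $CR^2\epsilon/(1-\epsilon)$. Choose the better of the two weights. ∎

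*Proof of Corollary 3.* By the preceding proof, the contaminated box covariance is within $C\epsilon\log(p/\epsilon)$ of $\Omega^{-1}$ entrywise. Suppose that $(S,L)$ and $(S',L')$ in $\mathcal F$ can produce the same such covariance. Then $E=\Omega-\Omega'=\Omega(\Omega'^{-1}-\Omega^{-1})\Omega'$ satisfies $\|E\|_\infty\le C\epsilon\log(p/\epsilon)$.

We finish with the usual rank–sparsity argument [17]. Put $Z=S-S'$ and $R=L-L'=Z-E$, and let $P,P'$ project onto the ranges of $L,L'$. Then
$$R=PR+RP'-PRP' .$$
The entries of $P$ and $P'$ have modulus at most $\mu r/p$. Their rows have Euclidean norm at most $\sqrt{\mu r/p}$, and hence absolute sum at most $\sqrt{\mu r}$. Each row of $Z$ has at most $2d+1$ nonzero entries, so $\|Z\|_2\le(2d+1)\|Z\|_\infty$. Consequently
$$\|R\|_\infty\le3(2d+1)\frac{\mu r}p\|Z\|_\infty+3\mu r\|E\|_\infty\le\tfrac12\|Z\|_\infty+3\mu r\|E\|_\infty .$$
Since $Z=R+E$, we obtain $\|Z\|_\infty\le8\mu r\|E\|_\infty<\beta$. Hence $S$ and $S'$ have the same signed graph. ∎
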